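# The optimal number of evaluations for estimating the position value: a threshold-based approach

Claude

*Autonomous unpublished manuscript*

**Keywords:** Game theory; Position value; Communication situation; Sampling; Query complexity

## Abstract

The position value ranks the nodes of a network through the Shapley value of a game played by its links, and in large networks it has to be estimated. We determine, up to absolute constants, how many evaluations of the link game this requires in the worst case, when the underlying game is non-negative and superadditive and the grand coalition has worth one. For a node of degree $d$, a sufficiently small absolute error $\varepsilon$ and confidence $2/3$, this number has order

$$\frac1{\varepsilon^2}\log\Big(1+\frac{d}{\log^2(1/\varepsilon)}\Big).$$

Under the same assumptions, the bound of Algaba and Saavedra-Nieves (2024) amounts to $O(d^3/\varepsilon^2)$. Our upper bound holds for every graph and all individual weights, and the lower bound already holds on trees with equal weights. In particular, the Monte Carlo rate $\varepsilon^{-2}$ is not optimal for nodes of bounded degree. Only evaluations are counted, and our procedure for small degrees does not run in polynomial time. For $d\ge\log^3(1/\varepsilon)$, a simple polynomial-time procedure is optimal.

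## 1. Introduction

In this paper, we study the cost of estimating the position value of a communication situation. This value, due to Meesen (1988) and Borm et al. (1992), computes the Shapley value of each link in an auxiliary link game and divides it between the two endpoints. Algaba and Saavedra-Nieves (2024) proposed it as a centrality measure and estimated it from random orders of the links. Their Propositions 4.1 and 4.2 show that, for a normalized superadditive effectiveness function, $O(d^2/\varepsilon^2)$ orders give absolute error $\varepsilon$ at a node of degree $d$ with fixed confidence. Each order takes up to $2d$ evaluations of the link game.

Sampling methods for the Shapley value go back to Mann and Shapley (1960), and were analyzed by Castro et al. (2009) and Maleki (2015). For one player in a simple game, Bachrach et al. (2010) gave an $O(\varepsilon^{-2})$ bound, together with lower bounds that do not match it. Ushioda et al. (2021) refined the sampling of pivots in weighted majority games, and Tarkowski et al. (2020) treated the Myerson value. More recent estimators reduce the variance with fitted control variates (Witter et al., 2025; Li et al., 2026; Liu et al., 2026). As far as we know, these works neither go below the order $\varepsilon^{-2}$ uniformly over monotone games nor determine the cost of a sum of $d$ Shapley values.

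We settle the dependence on $d$ and $\varepsilon$ together. For non-negative superadditive games normalized to total worth one, small $\varepsilon$ and confidence $2/3$, Theorem 4.4 shows that the optimal number of evaluations, in the worst case over graphs and games, is

$$\Theta\Big(\varepsilon^{-2}\log\big(1+d/\log^2(1/\varepsilon)\big)\Big).$$

Thus the cost is linear in the degree up to $d\approx\log^2(1/\varepsilon)$, and logarithmic afterwards.

The upper bound rests on the time at which a growing random coalition of links reaches a random level of worth. We show that this time can be predicted within $O(1/k)$ after $2^k$ evaluations, up to polynomial factors in $k$, whatever the size of the graph. The prediction serves as a control variate when the degree is small, and as the starting point of a search when it is large.

This approach is motivated by the theory of sharp thresholds (Talagrand, 1994; Friedgut & Kalai, 1996). It requires a covering bound for real functions of bounded sensitivity. The closest earlier result is that of Kelman et al. (2020), who concentrate Boolean functions of constant variance and total influence $k$ on $2^{O(k\log k)}$ Fourier coefficients. Related bounds appear in Feldman and Vondrák (2013), Eskenazis et al. (2022) and Biau (2026). An exact rate cannot afford the factor $\log k$, so we bound description lengths instead of counting Fourier coefficients. The proof borrows the junta argument of Friedgut (1998), random partitions as in Kelman et al. (2020), decorrelation by conditioning (Montanari, 2008; Raghavendra & Tan, 2012) and the information bound on selection bias of Russo and Zou (2016).

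Section 2 fixes the notation. Section 3 introduces the threshold time and proves the covering bound. Section 4 presents the estimators, the lower bound and the main theorem. Section 5 compares theoretical errors on two networks, and Section 6 closes with some open questions.

## 2. Preliminaries

Throughout, $\log$ and the entropy $H$ are taken in base 2. The letter $C$ denotes a positive absolute constant that may change from line to line.

### 2.1. On communication situations and the position value

A *communication situation* $(N,f,L)$ consists of a simple graph $(N,L)$ and a TU game $f$ on $N$. We call $f$ *admissible* if it is non-negative and superadditive and $f(N)=1$. Without this normalization, all errors below are multiplied by $f(N)$.

The *link game* $r=r^L$ is given by $r(\emptyset)=0$ and

$$r(A)=\sum_{S\in C_A(N)}f(S),\qquad \emptyset\ne A\subseteq L,$$

where $C_A(N)$ is the set of components of $(N,A)$. If $f$ is admissible, then $r$ is monotone and takes values in $[0,1]$.

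Let $P^\sigma_e$ be the set of predecessors of the link $e$ in a uniformly random order $\sigma$ of $L$. Let $A_p$ contain each link independently with probability $p$. The Shapley value of $e$ is

$$Sh_e=\mathbb E\big[r(P_e^\sigma\cup e)-r(P_e^\sigma)\big]=\int_0^1\mathbb E\big[r(A_p\cup e)-r(A_p\setminus e)\big]\,dp, \tag{1}$$

the second expression being due to Owen (1972).

Fix positive individual weights $(w_j)_{j\in N}$ and a node $i$ whose set of links $L_i$ has size $d\ge1$. Put $c_e=w_i/(w_i+w_j)$ for $e=ij\in L_i$, and $c_e=0$ otherwise. The *weighted position value* of $i$ is

$$\pi_i^\omega=\sum_{e\in L}c_e\,Sh_e .$$

Equal weights give the *position value* $\pi_i$. We write $\bar c=\max_e c_e$ and $\nu=(\sum_e c_e^2)^{1/2}\le\sqrt d$.

A *procedure* knows the graph, the node and the weights. It may use randomness, and it learns about $f$ only by evaluating $r$ at adaptively chosen coalitions. Let $Q(d,\varepsilon)$ be the least $T$ with the following property: for every graph, node of degree $d$ and choice of weights, some procedure makes at most $T$ evaluations and satisfies

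$$\mathbb P(|\hat\pi_i^\omega-\pi_i^\omega|\ge\varepsilon)\le 1/3\quad\text{for every admissible } f.$$

### 2.2. On functions on the discrete cube

A function $\varphi:\{-1,1\}^M\to\mathbb R$ has the expansion $\sum_S\hat\varphi(S)x^S$, where $x^S=\prod_{j\in S}x_j$. Its norms under the uniform measure are denoted by $|\varphi|_p$. If $x^{(j)}$ is $x$ with coordinate $j$ flipped, let

$$\partial_j\varphi(x)=\frac{\varphi(x)-\varphi(x^{(j)})}2,\qquad \Delta\varphi=\sum_j\partial_j\varphi,\qquad \operatorname{sen}\varphi=\sum_j|\partial_j\varphi| .$$

The operator $\Delta$ multiplies $x^S$ by $|S|$, and $|\Delta\varphi|\le\operatorname{sen}\varphi$ pointwise. We write $\varphi_J$ for the average of $\varphi$ over the coordinates outside $J$. By Jensen's inequality, $|\operatorname{sen}\varphi_J|_p\le|\operatorname{sen}\varphi|_p$. We use the same notation for countably many coordinates.

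Hypercontractivity (O'Donnell, 2014, Chapter 9) and Hölder's inequality give

$$\sum_{|S|\le D}\hat\varphi(S)^2\le3^D|\varphi|_{4/3}^2\le3^D|\varphi|_1|\varphi|_2 . \tag{2}$$

A *random function* $F$ is a random variable with finitely many values, each a function on the same finite cube. The norms $\|F\|_p$ average over both the point and the randomness. Put

$$\mathcal E_m(F)=\mathbb E\sum_S|S|(|S|-1)\cdots(|S|-m+1)\,\hat F(S)^2 ,$$

so that $\mathcal E_1(F)=\sum_j\|\partial_jF\|_2^2\le\|\operatorname{sen}F\|_2^2$. Finally, let

$$\operatorname{err}_F(h)=\inf\{\|F-g\|_2^2: H(g)\le h\},$$

where $g$ ranges over random functions jointly distributed with $F$. Replacing $g$ by $\mathbb E[F\mid g]$ increases neither the entropy nor the error.

The standard concentration and information inequalities that we use can be found in Boucheron et al. (2013) and Cover and Thomas (2006).

## 3. A threshold-based approach to the position value

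### 3.1. The threshold time

Let $\theta$ be uniform on $(0,1)$ and independent of the order $\sigma$. A link $e$ is the *pivot* if $r(P_e^\sigma)<\theta\le r(P_e^\sigma\cup e)$. By monotonicity there is at most one pivot, and (1) gives

$$\mathbb P(e\text{ is the pivot})=Sh_e. \tag{3}$$

We generate $\sigma$ from independent arrival times $t=(t_e)_{e\in L}$ with density $\rho(s)$ proportional to $s^{16}(1-s)^{16}$ on $(0,1)$. The *threshold time* is

$$\xi(t,\theta)=\min_{A:\,r(A)\ge\theta}\ \max_{e\in A}t_e,$$

with $\xi=1$ if $r(L)<\theta$. It is 1-Lipschitz in $t$ for the maximum norm. For $s<1$, one evaluation at $\{e:t_e\le s\}$ decides whether $\xi\le s$.

Let $V(t)=-\sum_e\ln\rho(t_e)$. Its derivative in the direction $c=(c_e)$ is

$$W(t)=-\sum_ec_e\,\rho'(t_e)/\rho(t_e).$$

On the segment $(t+\mathbb Rc)\cap(0,1)^L$, the function $V$ tends to infinity at both ends. Its second derivative in the direction $c$ is at least $\nu^2$, because $(-\ln\rho)''\ge1$. Hence $V$ has a unique minimizer $t^*$ on this segment, and we put $\xi^*=\xi(t^*,\theta)$. Computing $W$ and $t^*$ requires no evaluations.

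The first identity below is an instance of the likelihood ratio method (Glynn, 1990).

**Proposition 3.1.** *If $f$ is admissible, then*

$$\mathbb E[\xi W]=\pi_i^\omega,\qquad \mathbb E[\xi^*W]=0,\qquad |\xi-\xi^*|\le|W|/\nu^2,\qquad (\mathbb E\,W^{16})^{1/16}\le C\nu .$$

**Proof.** Almost everywhere, $\partial\xi/\partial t_e$ is the indicator that $e$ is the pivot. Since $\rho$ vanishes at 0 and 1, integration by parts and (3) give $Sh_e=-\mathbb E[\xi\,\rho'(t_e)/\rho(t_e)]$. This proves the first identity.

For fixed $\theta$, the function $\xi^*$ is constant on each segment parallel to $c$. The function $W\exp(-V)$ is the derivative of $-\exp(-V)$ along the segment, so it integrates to zero there. This proves the second identity.

If $t=t^*+sc$, then $|W(t)|\ge\nu^2|s|$ and $|\xi-\xi^*|\le|s|$, which gives the third claim. Finally, the variables $\rho'(t_e)/\rho(t_e)$ are independent and centered, with finite sixteenth moment. The last claim is therefore the Marcinkiewicz–Zygmund inequality. □

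Write $t_e=\phi(u_e)$, where $\phi$ is the quantile function of $\rho$ and the $u_e$ are uniform on $(0,1)$. Then

$$\phi(1-p)=1-\phi(p),\qquad \phi'(p)\le C\min(p,1-p)^{-16/17}. \tag{4}$$

In particular, $\phi$ is Hölder continuous with exponent $1/17$. The binary digits of $\theta$ and of all the $u_e$, written as signs, form a uniform point $x$ of a countable cube $\{-1,1\}^{\mathcal I}$. We regard $\xi$, $\xi^*$ and $W$ as functions of $x$.

**Proposition 3.2.** *There is an absolute constant $C_0\ge1$ such that $|\operatorname{sen}\xi|_4\le C_0$ for every graph and every admissible $f$.*

**Proof.** Consider first the digits of $\theta$. For fixed $t$, the function $\theta\mapsto\xi$ is a non-decreasing step function whose jumps add up to at most 1. Flipping digit $l$ moves $\theta$ by $2^{-l}$. Hence a jump at $\theta_0$ is crossed by at most $\log(1/|\theta-\theta_0|)$ flips, a quantity with bounded fourth moment. Minkowski's inequality then bounds the contribution of these digits.

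For the other digits, fix $\theta\le r(L)$, since otherwise $\xi$ does not depend on $u$. Call $A$ *winning* if $r(A)\ge\theta$. Realize $A_p$ as $\{e:u_e\le p\}$, and let $\tau$ be the first $p$ at which $A_p$ wins, so that $\xi=\phi(\tau)$.

Replace every $u_e$ by $1-u_e$ and pass to the dual simple game, in which $A$ wins when $L\setminus A$ loses. This turns $\xi$ into $1-\xi$. It therefore suffices to bound $\sum_eY_e$, where $Y_e$ is the sum of the *decreases* of $\xi$ caused by flipping single digits of $u_e$. By Hölder continuity, $Y_e\le C\sum_l2^{-l/17}\le C$.

For $p<\tau$, let $\mathcal C_p$ be the set of links $e$ such that $A_p\cup e$ wins. All of them satisfy $u_e\ge\tau$. If $u_e^{(l)}$ is $u_e$ with digit $l$ flipped, then

$$Y_e=\int_0^\tau\phi'(p)\,\mathbf 1[e\in\mathcal C_p]\sum_l\mathbf 1[u_e^{(l)}\le p]\,dp .$$

Condition on the arrivals up to and including time $\tau$. The remaining $u_e$ are independent and uniform on $(\tau,1)$. For such a link and $p<\tau$, we claim that

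$$\mathbb P(u_e^{(l)}\le p)\le\frac{4\min(p,1-p,2^{-l})}{1-p}. \tag{5}$$

The event requires $u_e\le p+2^{-l}$, which has probability at most $\min(1-p,2^{-l})/(1-p)$. This proves (5) for $p\ge1/4$. For $p<1/4$, the event also confines $u_e$ to an interval of length $p$ inside $[0,3/4]$. Its probability is then also at most $4p$, and (5) follows.

By (4), the sum of (5) over $l$, multiplied by $\phi'(p)$, is at most $C/(1-p)$. Apart from the bounded term of the pivot, $\sum_eY_e$ is thus conditionally a sum of independent variables in $[0,C]$ with total mean at most $C\Lambda$, where

$$\Lambda=\int_0^1a_p\,dp,\qquad a_p=\mathbf 1[p<\tau]\,\frac{|\mathcal C_p|}{1-p}.$$

Its conditional fourth moment is therefore at most $C(1+\Lambda)^4$.

Each absent link arrives at rate $1/(1-p)$, so $a_p$ is the intensity of the single event occurring at time $\tau$. Given the arrivals up to any time $s$, the mean of $\int_s^1a_p\,dp$ is thus at most 1. Applying this four times gives

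$$\mathbb E\Lambda^4=24\,\mathbb E\int_{p_1<p_2<p_3<p_4}a_{p_1}a_{p_2}a_{p_3}a_{p_4}\le24,$$

which completes the proof. □

### 3.2. Describing functions of bounded sensitivity

Put $\lambda_M=\log(2M+2)$. For a random function $F$ of $M$ coordinates and $B\in\{1,2,4,\dots\}$, define

$$\Phi(F)=\int_0^\infty3t^2\operatorname{err}_F(2^t\lambda_M)\,dt,$$

$$\mathcal N_B(F)=\|F\|_4^2+\frac{\|\operatorname{sen}F\|_2^2+(B-1)\mathcal E_1(F)}{B^2}+\frac{\mathcal E_8(F)}{B^8}.$$

Both quantities are homogeneous of degree two. We will prove $\Phi\le CB^3\mathcal N_B$ by splitting the coordinates into two random halves, which halves $B$. We begin with a crude bound that follows the argument of Friedgut (1998).

**Lemma 3.3.** *Let $D\ge1$ be an integer. For a function $\varphi$, let $J=J(\varphi)$ consist of the $\min(M,36^D)$ coordinates with the largest $|\partial_j\varphi|_2$. Then*

$$\sum_{|S|\le D,\ S\not\subseteq J}\hat\varphi(S)^2\le2^{-D}|\operatorname{sen}\varphi|_2^2. \tag{6}$$

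*If $\mathcal N_B(F)\le1$ and $J=J(F)$, then, for all $t\ge0$,*

$$\|F-F_J\|_2^2\le CB^8D^{-8},\qquad \operatorname{err}_F(2^t\lambda_M)\le CB^8(1+t)^{-4}. \tag{7}$$

**Proof.** For $j\notin J$ we have $|\partial_j\varphi|_2\le6^{-D}|\operatorname{sen}\varphi|_2$. Applying (2) to $\partial_j\varphi$ and summing over $j\notin J$ gives (6).

By (6) and $\mathcal E_8(F)\le B^8$, the sets with $|S|>D$ or $S\not\subseteq J$ carry expected squared Fourier mass at most $CB^8D^{-8}$. This proves the first part of (7).

Now delete the coefficients with $|S|>D$, and round the others towards zero to multiples of $\beta=2^{-4D^2}$. At most $2^{6D^2}$ sets $S\subseteq J$ have size at most $D$, so the total squared error is at most $CB^8D^{-8}+2^{-2D^2}$. The result is a sum of terms $\pm\beta x^S$, with repetitions, whose expected number is at most $\beta^{-2}$. Each term takes $CD\lambda_M$ bits to write, so the entropy is at most $CD2^{8D^2}\lambda_M$. For large $t$, take $D$ of order $\sqrt t$. For bounded $t$, use $\operatorname{err}_F\le1$. □

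The next lemma combines descriptions of the rows and of the columns of a random matrix.

**Lemma 3.4.** *Let $G(x,y)$ be a random function on a product of two cubes, with $\|G\|_4\le1$. Let $\lambda\ge1$, and let $T\ge1$ be an integer. Put*

$$\Phi_1=\mathbb E_y\int_0^\infty3t^2\operatorname{err}_{G(\cdot,y)}(2^t\lambda)\,dt,$$

*and define $\Phi_2$ by exchanging $x$ and $y$. Then*

$$\int_0^T3t^2\operatorname{err}_G(CT^9\lambda^22^t)\,dt\le4(\Phi_1+\Phi_2)+40 .$$

**Proof.** Let $n=T+2$ and $\eta=n^{-8}$. Put $\mu_0=0$ and $\mu_a=a^3-(a-1)^3$ for $a\ge1$.

For $0\le a\le n$, choose approximants $U_y^a$ of $G(\cdot,y)$ and $V_x^a$ of $G(x,\cdot)$, each with entropy at most $2^a\lambda$ and squared error within $n^{-3}$ of the infimum. Place them on one probability space by drawing them independently given $G$. Define

$$u^a(x,y)=\mathbb E[G(x,y)\mid U_y^a],\qquad v^b(x,y)=\mathbb E[G(x,y)\mid V_x^b].$$

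Then $\|u^a\|_4,\|v^b\|_4\le1$. Since $\operatorname{err}$ is non-increasing,

$$\sum_a\mu_a\|G-u^a\|_2^2\le\Phi_1+1,\qquad\sum_b\mu_b\|G-v^b\|_2^2\le\Phi_2+1. \tag{8}$$

We build a list $Z$ of random variables, initially empty, in stages $k=0,\dots,n$. At stage $k$, as long as there are $a+b\le k$ and $y$ such that the conditional mutual information satisfies

$$\mathbb E_x\,I(U_y^a;V_x^b\mid Z)>\eta,$$

append $U_y^a$ to $Z$. Let $Z_k$ be the list at the end of stage $k$. Each addition lowers $\mathbb E_xH(V_x^b\mid Z)$ by more than $\eta$, so the index $b$ is used at most $2^b\lambda/\eta$ times in total. Consequently,

$$H(Z_k)\le\sum_{b\le k}\frac{2^b\lambda}\eta\,2^{k-b}\lambda\le(n+1)n^8\lambda^22^k. \tag{9}$$

Let $R_k\psi=\psi-\mathbb E[\psi\mid Z_k]$, and take $a+b\le k$. Let $P$ be the law of $(x,y,Z_k,U_y^a,V_x^b)$. Let $P'$ be obtained from $P$ by making the last two entries conditionally independent given the first three. The relative entropy of $P$ with respect to $P'$ is at most $\eta$, and it dominates $\sum(\sqrt P-\sqrt{P'})^2$. By the Cauchy–Schwarz inequality,

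$$|\langle R_ku^a,R_kv^b\rangle|=\Big|\sum u^av^b(P-P')\Big|\le\sqrt\eta\,\Big(2\sum(u^av^b)^2(P+P')\Big)^{1/2}\le2\sqrt\eta .$$

Put $R_{n+1}=0$. The operators $\Pi_k=R_k-R_{k+1}$ are mutually orthogonal projections, and $|\langle\Pi_ku^a,\Pi_kv^b\rangle|\le4\sqrt\eta$ when $a+b=k$. The identity

$$\|g-u\|^2+\|g-v\|^2=\|g\|^2+\|g-u-v\|^2-2\langle u,v\rangle$$

then gives, for $a+b=k$,

$$\|\Pi_kG\|_2^2\le\|\Pi_k(G-u^a)\|_2^2+\|\Pi_k(G-v^b)\|_2^2+8\sqrt\eta .$$

Multiply by $\min(\mu_a,\mu_b)$ and sum over $a+b=k\le n$. For fixed $k$, these weights add up to at least $(k-2)_+^3/4$ and at most $k^3$. By (8),

$$\sum_k(k-2)_+^3\|\Pi_kG\|_2^2\le4(\Phi_1+\Phi_2+10). \tag{10}$$

For $0<t\le T$, the function $\mathbb E[G\mid Z_{\lceil t\rceil+2}]$ has entropy at most $CT^9\lambda^22^t$ by (9). Its squared error is $\sum_{k\ge t+2}\|\Pi_kG\|_2^2$. Integrating this against $3t^2$ gives the left side of (10). □

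We also need to pass to a smaller cube without paying for the names of all its coordinates. Random signs achieve this.

**Lemma 3.5.** *Let $F(x)=F^\circ(x_J)$, where $J$ is a random list of $K$ distinct coordinates out of $M$ and $F^\circ$ is a random function of $K$ coordinates. Suppose that $\|F\|_4\le1$ and $\mathcal E_1(F)\le B^2$. Let $z\in\{-1,1\}^K$ be uniform and independent of $(F^\circ,J)$, and let $G(y)=F^\circ(zy)$, with the coordinatewise product. For $h\ge1$ and $0<\eta\le1$,*

$$\operatorname{err}_F(CB^4\eta^{-4}h\lambda_M)\le\operatorname{err}_G(h)+\eta .$$

**Proof.** Take an approximant $g=\mathbb E[G\mid g]$ with $H(g)\le h$, defined on the same space as $(F^\circ,J,z)$. Let $m=\lceil8hB^4\eta^{-4}\rceil$, and let $R$ consist of the $\min(m,K)$ coordinates with the largest $|\partial_jg|_2$.

The function $x\mapsto g_R(zx_J)$ is determined by $g$ and by the entries of $J$ and $z$ indexed by $R$. Its entropy is therefore at most $h+m\lambda_M$. Its squared distance from $F$ is

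$$\|G-g_R\|_2^2=\|G-g\|_2^2+\langle G,g-g_R\rangle=\|G-g\|_2^2+\mathbb EX_g,$$

where, for each possible value $\gamma$ of $g$,

$$X_\gamma=\sum_{S\not\subseteq R(\gamma)}\widehat{F^\circ}(S)\hat\gamma(S)z^S .$$

It remains to show that $\mathbb E|X_g|\le\eta$.

Write $\iota(\varphi)=\sum_j|\partial_j\varphi|_2^2$. Fix $\gamma$, and condition on $F^\circ$ and on the signs in $R(\gamma)$. Then $X_\gamma$ has mean zero, and flipping any other sign $z_j$ changes it by at most $2|\partial_jF^\circ|_2(\iota(\gamma)/m)^{1/2}$. Put

$$Y_\gamma=X_\gamma\Big(\frac m{\iota(F^\circ)\iota(\gamma)}\Big)^{1/2},$$

with $Y_\gamma=0$ if the denominator vanishes. The bounded differences inequality gives $\mathbb E\exp(sY_\gamma)\le\exp(s^2/2)$ for all $s$. Hence $\mathbb E\exp(Y_\gamma^2/4)\le\sqrt2$.

If $p$ is the law of $g$, Jensen's inequality yields

$$\mathbb E\big[Y_g^2/4+\ln p(g)\big]\le\ln\sum_\gamma p(\gamma)\,\mathbb E\exp(Y_\gamma^2/4)\le\ln\sqrt2 .$$

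Thus $\mathbb EY_g^2\le8h$. Moreover, $\mathbb E\,\iota(g)\le\mathbb E\,\iota(F^\circ)\le B^2$ and $\mathbb EX_g^2\le\|G\|_4^2\|g\|_4^2\le1$. By Hölder's inequality,

$$\mathbb E|X_g|=\mathbb E\Big(\frac{Y_g^2\,\iota(F^\circ)\,\iota(g)\,X_g^2}m\Big)^{1/4}\le\Big(\frac{8hB^4}m\Big)^{1/4}\le\eta. \qquad\square$$

**Proposition 3.6.** *For every random function $F$ and every $B\in\{1,2,4,\dots\}$, we have $\Phi(F)\le CB^3\mathcal N_B(F)$.*

**Proof.** Let $\kappa_B$ be the least constant such that $\Phi\le\kappa_B\mathcal N_B$ in all dimensions. It is finite by (7).

Take $B\ge2$ and $\mathcal N_B(F)=1$, and put $T=B^8$. Lemma 3.3 with $D=B^7$ gives a random set $J$ of $K=\min(M,36^D)$ coordinates with $\|F-F_J\|_2\le CT^{-3}$. Hence $\operatorname{err}_F\le\operatorname{err}_{F_J}+CT^{-3}$. Let $G$ be obtained from $F_J$ as in Lemma 3.5. Then $\mathcal N_B(G)\le1$ and $\lambda_K\le CB^7$.

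Assign each coordinate of $G$ to $x$ or to $y$ by a fair coin. Averaging over the assignment and over $y$, the restriction $G'=G(\cdot,y)$ satisfies

$$\mathbb E\|G'\|_4^2\le\|G\|_4^2,\qquad \mathbb E\|\operatorname{sen}G'\|_2^2=\frac{\|\operatorname{sen}G\|_2^2+\mathcal E_1(G)}4,\qquad\mathbb E\,\mathcal E_m(G')=\frac{\mathcal E_m(G)}{2^m}.$$

Therefore $\mathbb E\,\mathcal N_{B/2}(G')\le\mathcal N_B(G)\le1$, and the same holds with $x$ and $y$ exchanged. For some assignment, the quantities in Lemma 3.4 with $\lambda=\lambda_K$ thus satisfy $\Phi_1+\Phi_2\le2\kappa_{B/2}$.

Apply Lemma 3.4, and then Lemma 3.5 with $\eta=T^{-3}$. For $t>T$, use (7), which contributes at most $CB^8/T=C$. We obtain, for some $0\le t_0\le C\log B$,

$$\int_0^\infty3t^2\operatorname{err}_F(2^{t+t_0}\lambda_M)\,dt\le8\kappa_{B/2}+C .$$

The function $t\mapsto\operatorname{err}_F(2^t\lambda_M)$ is non-increasing, at most 1, and tends to 0. So it equals $\mathbb P(X>t)$ almost everywhere for some random variable $X\ge0$. We have $\Phi(F)=\mathbb EX^3$, and the last integral is $\mathbb E(X-t_0)_+^3$. Minkowski's inequality gives

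$$\kappa_B^{1/3}\le2\kappa_{B/2}^{1/3}+C\log B .$$

Divide by $B$ and iterate. The series $\sum_B(\log B)/B$ over powers of two converges, so $\kappa_B^{1/3}\le CB$. □

From now on, $q=16/7$, and $\mathcal W_M$ is the set of functions $\varphi:\{-1,1\}^M\to[0,1]$ with $|\operatorname{sen}\varphi|_4\le C_0$.

**Corollary 3.7.** *For every integer $k\ge1$, there is a set $\mathcal P\subseteq\mathcal W_M$ with $\log|\mathcal P|\le Ck2^k\lambda_M$ such that every member of $\mathcal W_M$ is within $C/k$ of $\mathcal P$ in the norm $|\cdot|_q$.*

**Proof.** Let $F$ be a random function with values in $\mathcal W_M$. The noise operator $P_s=\exp(-s\Delta)$ is an average of translations of the cube. Let $B_0$ be the power of two in $(k/2,k]$, and put

$$F_1=P_1F,\qquad F_B=B(P_{1/B}-P_{2/B})F\quad(B=2,4,\dots,B_0).$$

Then $\sum_BF_B/B=P_{1/B_0}F$. Since $\frac{d}{ds}P_sF=-P_s\Delta F$ and $\|\Delta F\|_4\le C_0$, we have

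$$\|F-P_{1/B_0}F\|_4\le2C_0/k,\qquad\|F_B\|_4\le C_0 .$$

Also $\|\operatorname{sen}F_B\|_2\le2C_0B$. For $S\neq\emptyset$ we have $|\hat F_B(S)|\le\exp(-|S|/B)\,|S|\,|\hat F(S)|$, whence $\mathcal E_m(F_B)\le CB^m$ for $m=1,8$. Thus $\mathcal N_B(F_B)\le C$.

Proposition 3.6 now gives $k^3\operatorname{err}_{F_B}(2^k\lambda_M)\le CB^3$. So there is a conditional expectation $g_B$ of $F_B$ with

$$H(g_B)\le2^k\lambda_M,\qquad\|F_B-g_B\|_2\le C(B/k)^{3/2},\qquad\|F_B-g_B\|_4\le2C_0 .$$

As $1/q=\frac34\cdot\frac12+\frac14\cdot\frac14$, Hölder's inequality gives $\|F_B-g_B\|_q\le C(B/k)^{9/8}$. Therefore $g=\sum_Bg_B/B$ satisfies $H(g)\le k2^k\lambda_M$ and $\|F-g\|_q\le C_1/k$, for an absolute constant $C_1$.

Let $\mathcal P$ be a maximal subset of $\mathcal W_M$ with pairwise distances greater than $4C_1/k$. It is finite by compactness. Take $F$ uniform on $\mathcal P$. By Markov's inequality, $F$ is the member of $\mathcal P$ nearest to $g$ with probability at least $3/4$. Fano's inequality then gives $\frac34\log|\mathcal P|\le H(g)+1$. □

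## 4. Estimating the position value

### 4.1. Sampling pivots

The first procedure is elementary. Its steps are as follows.

1. Draw an order $\sigma$ of $L$ and a level $\theta$.
2. The $2d$ coalitions $P_e^\sigma$ and $P_e^\sigma\cup e$, with $e\in L_i$, form a chain. Locate $\theta$ among their worths by binary search.
3. Record $Y=c_e$ if some $e\in L_i$ is the pivot, and $Y=0$ otherwise.
4. Return the mean $\hat\pi_i^\omega$ of $\ell$ independent records.

**Proposition 4.1.** *Let $f$ be admissible, $\varepsilon>0$ and $\alpha\in(0,1)$. The procedure makes at most $\lceil\log(2d+1)\rceil$ evaluations per record, and*

$$\ell\ge\frac{\ln(2/\alpha)}{2\varepsilon^2}\,\bar c^{\,2}\quad\text{implies}\quad\mathbb P(|\hat\pi_i^\omega-\pi_i^\omega|\ge\varepsilon)\le\alpha .$$

*The same sample size suffices for the estimator of Algaba and Saavedra-Nieves (2024).*

**Proof.** The worths along the chain are non-decreasing, so $\theta$ has $2d+1$ possible positions, and its position determines $Y$. We have $0\le Y\le\bar c$, and $\mathbb EY=\pi_i^\omega$ by (3). Hoeffding's inequality gives the bound. The earlier estimator averages $\mathbb E[Y\mid\sigma]$, which has the same mean and also lies in $[0,\bar c]$. □

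This already removes the factor $d^2$ from Corollaries 4.3 and 4.4 of that paper.

### 4.2. Sampling threshold times

Given $\delta>0$, take a grid of mesh $\delta$ with a uniformly random offset. Let $[\xi]$ be the midpoint of the cell $(s,s+\delta]$ that contains $\xi$. Then $[\xi]$ has conditional mean $\xi$, and $|[\xi]-\xi|\le\delta/2$. Starting from any guess $a$, a doubling search followed by a binary search finds $[\xi]$ with at most

$$C\log(2+|\xi-a|/\delta) \tag{11}$$

evaluations. The same applies to $\xi^*$.

Put $k=\lceil\log(1/\varepsilon)\rceil$, $K=36^{k^2}$ and $M=K^3$. Let $\mathcal P\subseteq\mathcal W_M$ be given by Corollary 3.7. The first step below groups coordinates at random, as in junta testing (Fischer et al., 2004). It removes all dependence on the size of the graph.

1. For each $j\in\mathcal I$, draw a sign $z_j$ and a label $b(j)\in\{1,\dots,M\}$, uniformly and independently. For $y\in\{-1,1\}^M$, put $x_j(y)=z_jy_{b(j)}$. Regard $\xi$, $\xi^*$ and $W$ as functions of $y$ through $x(y)$.
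2. Draw $\lceil Ck^5\log(2|\mathcal P|)\rceil$ uniform points $y$. At each one, find by binary search the value $\xi^+$ of $\xi$ rounded up to a multiple of $1/k$. Choose $\hat\xi\in\mathcal P$ minimizing the sample mean of $|\xi^+-\hat\xi|^q$.
3. Draw fresh uniform points $y$ and fresh grids, and start every search at $\hat\xi(y)$.
   - If $\nu\le k$, use $\delta=1/k$ and take $\lceil C\nu^2/(k\varepsilon)^2\rceil$ records $Y=([\xi]-\hat\xi)W+\mathbb E_y[\hat\xi W]$. The last term requires no evaluations.
   - If $\nu>k$, use $\delta=1/\nu$ and take $\lceil C/\varepsilon^2\rceil$ records $Y=([\xi]-[\xi^*])W$.
4. Return the mean of the records.

**Proposition 4.2.** *Let $f$ be admissible, let $\varepsilon$ be smaller than a suitable absolute constant, and let $d\le k^3$. The procedure, stopped after $C\varepsilon^{-2}\log(1+d/k^2)$ evaluations, has error less than $\varepsilon$ with probability at least $2/3$.*

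**Proof.** *Step 1.* Approximate $\xi(x)$ within $k^{-2}$ in $|\cdot|_2$ by its conditional expectation $\varphi$ given finitely many digits. Apply (6) with $D=k^2$, together with

$$\sum_{|S|>D}\hat\varphi(S)^2\le|\Delta\varphi|_2^2/D^2$$

and Proposition 3.2. This gives a set $J$ of at most $K$ digits with $|\xi-\xi_J|_2\le Ck^{-2}$. Both functions take values in $[0,1]$, so $|\xi-\xi_J|_4\le C/k$. With probability at least $1-1/K$, the labels on $J$ are distinct. In that case, $y\mapsto\xi_J(x(y))$ belongs to $\mathcal W_M$.

Next, $\mathbb E_y\,x(y)^S$ equals $z^S$ if every label occurs an even number of times on $S$, and 0 otherwise. For $S\ne\emptyset$, the first case has probability at most $1/M$, as one sees by revealing all labels but one. Hence every square-integrable $X(x)$ satisfies

$$\mathbb E_{z,b}\big(\mathbb E_yX(x(y))-\mathbb EX\big)^2\le\mathbb EX^2/M. \tag{12}$$

Apply (12) to $\xi W$ and $\xi^*W$, whose second moments are at most $Ck^3$. Also, $x(y)$ is uniform for each fixed $y$. By Proposition 3.1 and Markov's inequality, the following therefore hold with probability at least $0.95$, all norms now being taken over $y$:

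- $\xi$ is within $C/k$ of $\mathcal W_M$ in $|\cdot|_q$;
- $|W|_{16}\le C\nu$;
- $|\mathbb E_y[\xi W]-\pi_i^\omega|\le\varepsilon/4$ and $|\mathbb E_y[\xi^*W]|\le\varepsilon/4$.

Fix such $z$ and $b$.

*Step 2.* The losses lie in $[0,1]$, and $2q<5$. By Hoeffding's inequality and a union bound over $\mathcal P$, all sample means are within $k^{-q}$ of their expectations with probability at least $0.95$. In that case,

$$|\xi-\hat\xi|_q\le C/k. \tag{13}$$

Since $\lambda_M\le Ck^2$, this step uses at most $Ck^92^k\le C(k\varepsilon)^{-2}$ evaluations, which is within the budget. Fix $\hat\xi$ satisfying (13).

*Step 3.* In both cases, $|\mathbb EY-\pi_i^\omega|\le\varepsilon/2$.

Suppose that $\nu\le k$. Since $1/q+1/16=1/2$, Hölder's inequality gives

$$\operatorname{Var}Y\le(|\xi-\hat\xi|_q+\delta)^2|W|_{16}^2\le C\nu^2/k^2 .$$

By (11), (13) and Jensen's inequality, a record takes at most $C$ evaluations on average.

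Suppose that $\nu>k$. Proposition 3.1 gives $|Y|\le W^2/\nu^2+|W|/\nu$, so $\operatorname{Var}Y\le C$. It also gives $|\xi^*-\hat\xi|_1\le C/\nu+C/k\le C/k$. A record thus takes at most $C\log(2+\nu/k)$ evaluations on average.

In both cases, Chebyshev's inequality shows that the mean of the records differs from $\mathbb EY$ by less than $\varepsilon/2$ with probability at least $0.95$. As $\nu^2\le d$, the expected cost is at most $C\varepsilon^{-2}\log(1+d/k^2)$. Twenty times this bound is exceeded with probability at most $0.05$. The total probability of failure is at most $0.2$. □

### 4.3. Optimality

The lower bound hides many bits in the game, and makes each of them accessible only after a search. It uses the tribes of Ben-Or and Linial (1985) as an address, in the spirit of the lower bounds for monotonicity testing (Belovs & Blais, 2016).

**Proposition 4.3.** *Let $d\ge1$, and let $\varepsilon$ be smaller than a suitable absolute constant. There is a tree with a node $i$ of degree $d$ that has the following property. Any procedure that estimates $\pi_i$ with error less than $\varepsilon$ and probability at least $2/3$, for every admissible $f$ with values in $\{0,1\}$, needs at least*

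$$\frac1{C\varepsilon^2}\log\Big(1+\frac d{\log^2(1/\varepsilon)}\Big)$$

*evaluations in the worst case.*

**Proof.** In this proof, put $k=\lceil3\log(1/\varepsilon)\rceil$, $n=2^k$ and $m=\lceil\sqrt d/k\rceil$. Divide $[1/2,1/2+1/k)$ into intervals $I_s=[p_s,p_{s+1})$, for $s=1,\dots,m$, of length $1/(km)\le1/\sqrt d$.

*The games.* Join $i$ to $d-1$ leaves and to a node $o$. Join $o$ to further leaves, whose links form groups $E_1,\dots,E_n$ of size $k$ and one set $E_0$ of size $8(km)^2$. A group $E_j$, with $j\ge1$, is *complete* in $A$ if $E_j\subseteq A$.

Put $y(A)=|A\cap E_0|/|E_0|$. Let $\psi_s(A)$ be the indicator that $A$ contains $io$ and at least $\lceil(d-1)p_s\rceil$ other links of $L_i$. For $a\in\{1,\dots,m\}^n$ and $b\in\{0,1\}^n$, define

$$r(A)=\begin{cases}0,&\text{if no group is complete},\\ \psi_{a_j}(A)\,\mathbf 1[y(A)\ge p_{a_j+1-b_j}],&\text{if only }E_j\text{ is complete},\\ \mathbf 1[io\in A],&\text{if at least two groups are complete}.\end{cases}$$

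This function is monotone. Let $f(S)=r(L_S)$, where $L_S$ is the set of links with both ends in $S$. Then $f$ is monotone, vanishes unless $i,o\in S$, and has $f(N)=1$. Hence it is admissible. If $io\in A$, the component $S$ of $i$ has $L_S=A$. If $io\notin A$, no component contains both $i$ and $o$. So the link game of $f$ is $r$.

*Their position values.* The game $r$ is affine in $b$, and the coefficient of $b_j$ is

$$\mathbf 1[\text{only }E_j\text{ is complete}]\ \mathbf 1[y(A)\in I_{a_j}]\ \psi_{a_j}(A).$$

The three factors depend on disjoint sets of links. Put $\Psi_s(p)=\mathbb E\psi_s(A_p)$. By (1),

$$\pi_i=\pi^0(a)+\frac1n\sum_jb_j\beta_{a_j},\qquad \beta_s=\frac12\int_0^1np^k(1-p^k)^{n-1}\,\mathbb P(y(A_p)\in I_s)\,\Psi_s'(p)\,dp,$$

where $\pi^0(a)$ does not depend on $b$. The integrand is non-negative, and $\beta_s\le1/2$.

Take $p$ in the middle half of $I_s$. Then $1\le np^k\le\exp(2)$, so $np^k(1-p^k)^{n-1}\ge1/C$. Chebyshev's inequality gives $\mathbb P(y(A_p)\in I_s)\ge1/2$. If $d=1$, then $\Psi_s'=1$. If $d\ge2$, put $l=\lceil(d-1)p_s\rceil-1\in\{0,\dots,d-2\}$. Since $p\in[1/2,3/4]$ and $|l-(d-2)p|\le\sqrt d+2$, Stirling's formula gives

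$$\Psi_s'(p)\ge p(d-1)\,\mathbb P(\operatorname{Bin}(d-2,p)=l)\ge\sqrt d/C .$$

It follows that every $\beta_s$ is at least $\beta:=C^{-1}\min(1,\sqrt d/k)$.

*A testing problem.* Put $\gamma=3\varepsilon/\beta$, which is at most $1/4$ for small $\varepsilon$. Draw $a$ uniformly and, independently, a fair sign $\zeta$. Given these, draw the $b_j$ independently with mean $1/2+\zeta\gamma$.

Given $a$ and $\zeta$, the variance of $\pi_i$ is at most $1/n\le\varepsilon^3$. Its mean differs from $\mathbb E[\pi_i\mid a]$ by at least $3\varepsilon$, in the direction $\zeta$. So an observer who knows $a$ recovers $\zeta$ from the output of the procedure with probability at least $2/3-\varepsilon$. By fixing its internal randomness, we may assume that the procedure is deterministic. Let it make $T$ evaluations.

*Few bits are reached.* An evaluation at $A$ *hits* $j$ if only $E_j$ is complete and $y(A)\in I_{a_j}$. Its answer then depends only on $a$ and $b_j$. Every other answer depends only on $a$.

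Fix $b$, and record for each evaluation its answer and whether it is a hit. There are at most $4^T$ records, and each determines the coalitions evaluated. A record that hits $h$ distinct indices determines $h$ coordinates of $a$. Hence at least $h$ indices are hit with probability at most $4^Tm^{-h}$. With probability at least $31/32$, the number of indices hit is therefore at most

$$h_0=\frac{4T+10}{\log(2m)}.$$

For $m=1$, this bound holds trivially.

The observer can thus simulate the procedure while reading at most $h_0$ of the bits $b_j$, and still recover $\zeta$ with probability at least $0.6$. Each newly read bit is an independent Bernoulli variable with mean $1/2+\zeta\gamma$. The relative entropy between the observations under the two signs is then at most $Ch_0\gamma^2$, and Pinsker's inequality forces $h_0\ge1/(C\gamma^2)$.

Since $\gamma\to0$ as $\varepsilon\to0$, uniformly in $d$, we conclude that

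$$T\ge\frac{\min(1,d/k^2)\log(2m)}{C\varepsilon^2}\ge\frac{\log(1+d/k^2)}{C\varepsilon^2}.$$

Replacing $k$ by $\log(1/\varepsilon)$ changes only the constant. □

We can now state the main result.

**Theorem 4.4.** *There are absolute constants $C$ and $\varepsilon_0>0$ such that, for all $d\ge1$ and $0<\varepsilon\le\varepsilon_0$, the worst-case number of evaluations for admissible games satisfies*

$$\frac1{C\varepsilon^2}\log\Big(1+\frac d{\log^2(1/\varepsilon)}\Big)\le Q(d,\varepsilon)\le\frac C{\varepsilon^2}\log\Big(1+\frac d{\log^2(1/\varepsilon)}\Big).$$

**Proof.** The lower bound is Proposition 4.3. For $d\le\log^3(1/\varepsilon)$, the upper bound is Proposition 4.2. For larger $d$, we have $d/\log^2(1/\varepsilon)\ge d^{1/3}$, so the upper bound follows from Proposition 4.1. □

Confidence $1-\alpha$ is obtained by taking the median of $O(\log(2/\alpha))$ independent runs.

**Corollary 4.5.** *Consider monotone TU games with values in $[0,1]$ and any number of players. For $\varepsilon\le\varepsilon_0$ and confidence $2/3$, the bounds of Theorem 4.4 also hold for estimating the sum of the Shapley values of $d$ given players. In particular, one Shapley value costs $\Theta\big((\varepsilon\log(1/\varepsilon))^{-2}\big)$ evaluations in the worst case.*

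**Proof.** The upper bounds use only that $r$ is a monotone game with values in $[0,1]$ and that $c$ has $d$ non-zero entries, all in $(0,1]$. The games $r$ in Proposition 4.3 are monotone and satisfy $\sum_{e\in L_i}Sh_e=2\pi_i$. □

## 5. Theoretical errors in two networks

The constants in Proposition 4.1 are explicit. Table 1 compares its errors with those reported by Algaba and Saavedra-Nieves (2024) for the passing network of the Spanish football team and for the Zerkani network.

Their grand coalition connectivity game is always superadditive. Their additive weighted connectivity game is superadditive when all link weights are at least 1, as in the Zerkani network. We omit that game for the passing network, where some link weights are smaller than 1.

**Table 1.** Theoretical errors for the position value, with $\ell=10^7$ and $\alpha=0.05$.

| Node | Game | Earlier error | Error by Proposition 4.1 | Maximum evaluations per order (earlier, new) |
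|---|---|---|---|---|
| Sergio Ramos, $d=10$ | Grand coalition | 0.00215 | 0.000215 | 20, 5 |
| Khalid Zerkani, $d=9$ | Grand coalition | 0.00193 | 0.000215 | 18, 5 |
| Khalid Zerkani, $d=9$ | Additive weighted, $f(N)=300$ | 0.580 | 0.0644 | 18, 5 |

## 6. Concluding remarks

We have determined the order of the worst-case number of evaluations needed to estimate the position value of one node, for admissible games, small error and fixed confidence. The rate $\varepsilon^{-2}$ can be improved in order exactly when $d=o(\log^2(1/\varepsilon))$.

The procedure of Section 4.1 runs in polynomial time whenever the link game can be evaluated in polynomial time. That of Section 4.2 searches a very large set of functions and computes an exact average over a very large cube. We do not know whether its rate can be attained in polynomial time. The lower bound concerns procedures that see the game only through evaluations, so methods that use the formula of a particular connectivity game may do better. The optimal dependence on the confidence level, and the cost of estimating all nodes at once, are not determined here.
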